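\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\rest}{\mathrm{rest}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{HOW MANY GRAPHON FREQUENCIES\\ CAN A RANDOM GRAPH RESOLVE?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each fixed, simple, nonzero frequency, the Graph Fourier Transform (GFT) of a large graph sampled from a graphon approximates the Graphon Fourier Transform (WFT). We ask at how many frequencies this can happen on an unweighted sample with $n$ nodes. Call a frequency resolved if, with probability at least $1-\epsilon$, the adjacency eigenvector of the same index matches the eigenfunction with mean squared error at most $\epsilon$, both on the sampled nodes and when extended to a new node. For every sufficiently small fixed $\epsilon$, we show that the largest number of resolved frequencies, over all graphons, is $\Theta(n^{3/4}\sqrt{\log n})$. The upper bound makes no assumption on the graphon. It is attained by $\{0,1\}$-valued graphons that depend on $n$, at their smallest positive eigenvalues. A single graphon attains it for infinitely many $n$, up to an arbitrarily slowly growing factor.
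\end{abstract}

\section{Introduction}

Spectral analyses can be moved between networks drawn from one graphon to the extent that their Fourier bases agree with that of the graphon. Ruiz, Chamon and Ribeiro \cite{wft,wsp} introduced the WFT and proved that, for bandlimited signals on non-derogatory graphons, the $j$th GFT coefficient converges to the $j$th WFT coefficient. Ghandehari, Janssen and Kalyaniwalla \cite{gjk} removed both hypotheses by passing to eigenspaces. In these results the frequency stays fixed while the graph grows. A network with $n$ nodes has $n$ Fourier coefficients, however, and one would like to know how many of them can be matched, index by index, to those of the graphon.

Perturbation theory gives sufficient conditions. An argument that needs eigengaps of order $n^{-1/2}$, the usual size of the sampling error, covers only $O(n^{1/3})$ indices, because the squared eigenvalues of a graphon sum to at most one. Relative gaps do better. For empirical covariance operators, Jirak and Wahl \cite{jw} reach about $\sqrt n$ indices up to logarithms, and relative gaps also govern lower bounds for Gaussian principal component analysis \cite{wahl}. For real-valued positive semidefinite kernel matrices, the recent bounds of Stankewitz and Wahl \cite{sw} cover order $n/\log n$ indices when the eigenfunctions are bounded and the eigenvalues decay geometrically. These results do not say what is possible for an unweighted graph, and they give no obstruction that is valid for every graphon.

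In this paper, we determine the answer up to a constant for the notion of resolution in Def.~\ref{def:res}, which asks for accuracy on the sampled nodes and on a new node. At a sufficiently small error level, no graphon has more than $O(n^{3/4}\sqrt{\log n})$ resolved frequencies (Theorem~\ref{thm:upper}). For each large $n$, some graphon has that many (Theorem~\ref{thm:lower}). Two constraints produce this order. Sampling forces resolved eigenvalues to be about $n^{-1/2}$ apart on a logarithmic scale, so the product of $K$ of them is at most about $n^K\exp(-cK^2/\sqrt n)$. But the product of all nonzero eigenvalues of a graph is a nonzero integer, which requires $K^2/\sqrt n=O(n\log n)$.

Most of the work lies in showing that both constraints can be met at once. We build a graph that encodes a prescribed geometric sequence of tiny eigenvalues, and then prove that their eigenvectors keep their indices under sampling. The second step is outside the range of \cite{sw}. For $K$ eigenvalues with logarithmic spacing $\Delta\le1$, the condition there requires $K/\Delta=O(n/\log n)$, and together with $K^2\Delta=O(n\log n)$ this stops at $K=O(n^{2/3})$.

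Several ingredients are borrowed. The change of measure is in the style of Le Cam's two-point method, and integrality limits small eigenvalues as in L\"uck's approximation theorem \cite{luck}. Zero-one matrices with an extremely small singular value or eigengap were constructed in \cite{av} and \cite{alps}. We also use the greedy method for harmonious colorings \cite{ml}.

\section{Graphons and Random Graphs}

A graphon is a symmetric measurable function $\W:[0,1]^2\to[0,1]$ \cite{lovasz}. Its operator $(T_\W X)(v)=\int_0^1\W(u,v)X(u)\,du$ is compact and self-adjoint. As in \cite{wft}, we index its nonzero eigenvalues by sign and magnitude,
\[
\sigma_1\ge\sigma_2\ge\dots>0>\dots\ge\sigma_{-2}\ge\sigma_{-1},
\]
and we fix orthonormal eigenfunctions $\varphi_j$.

A \emph{sample} of size $n$ consists of independent uniform labels $u_1,\dots,u_n\in[0,1]$ and a simple graph in which $i$ and $l$ are joined independently with probability $\W(u_i,u_l)$. The shift operator is the adjacency matrix $A$. Its nonzero eigenvalues $\lambda_j$ are indexed in the same way, and its orthonormal eigenvectors $v_j$ are chosen by any measurable rule. A \emph{newcomer} is a further node $0$, with an independent uniform label $u_0$ and edges $A_{0l}$ drawn in the same manner.

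Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is a coordinate vector. The letter $C$ denotes absolute constants that may change from line to line.

\section{Fourier Transforms and Resolved Frequencies}

The WFT of a signal $X$ has coefficients $[\hat X]_j=\int_0^1X\varphi_j$. The GFT of the sampled signal $x=(X(u_i))_{i=1}^n$ has coefficients $[\hat x]_j=v_j^\Tr x$. To compare the two bases, put
\begin{equation}\label{eq:ext}
\hat\varphi_j(i)=\frac{\sqrt n}{\lambda_j}\sum_{l=1}^nA_{il}[v_j]_l,\qquad i=0,1,\dots,n.
\end{equation}
For $i\ge1$ this equals $\sqrt n[v_j]_i$. For the newcomer it is the standard out-of-sample extension \cite{tpp,levin}, which avoids recomputing the basis when a node joins the network.

\begin{definition}[Resolved frequencies]\label{def:res}
An index $j$ of a nonzero eigenvalue of $T_\W$ is $\epsilon$-resolved at size $n$ if the following holds with probability at least $1-\epsilon$ over the sample. The eigenvalue $\lambda_j$ exists and, for one choice of the sign of $v_j$,
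\begin{equation}\label{eq:res}
\frac1n\sum_{i=1}^n\big(\hat\varphi_j(i)-\varphi_j(u_i)\big)^2\le\epsilon,
\qquad
\Ex\Big[\big(\hat\varphi_j(0)-\varphi_j(u_0)\big)^2\,\Big|\,\mathrm{sample}\Big]\le\epsilon .
\end{equation}
The number of such indices is denoted $\mathcal N_\epsilon(\W,n)$.
\end{definition}

The first inequality is a sampled form of the eigenvector convergence behind \cite[Theorem 1]{wft}. When it holds, every bounded signal satisfies
\[
\Big|\frac{[\hat x]_j}{\sqrt n}-\frac1n\sum_{i=1}^nX(u_i)\varphi_j(u_i)\Big|\le\sqrt\epsilon\,\|X\|_\infty,
\]
and the average on the left has mean $[\hat X]_j$ and variance at most $\|X\|_\infty^2/n$.

The second inequality adds nothing for fixed $j$ and $n\to\infty$. Indeed, $(\lambda_j/n)\hat\varphi_j(0)$ differs from $n^{-1}\sum_lA_{0l}\varphi_j(u_l)$ by at most the square root of the first error. Given $u_0$, this last average has mean $\sigma_j\varphi_j(u_0)$ and variance at most $1/n$. Since $\lambda_j/n\to\sigma_j$, the second error tends to zero in probability whenever the first does. For growing $j$ it is a separate requirement, and our upper bound uses it.

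\section{The GFT resolves $O(n^{3/4}\sqrt{\log n})$ frequencies}

\begin{theorem}[Universal limit]\label{thm:upper}
There are absolute constants $\epsilon_0,C>0$ such that, for every graphon $\W$, every $n\ge2$ and every $\epsilon\le\epsilon_0$,
\[
\mathcal N_\epsilon(\W,n)\le Cn^{3/4}\sqrt{\log n}.
\]
\end{theorem}

Thus no assumption on smoothness, rank or eigengaps can extend convergence, in the sense of Def.~\ref{def:res}, to more than a polynomially small fraction of the GFT.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use the following lemma, which is proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
There are absolute constants $\epsilon_0,c_0>0$ with the following property. Let $n\ge2$, and let $j\ne k$ be $\epsilon_0$-resolved indices of the same sign. Then, with probability at least $\epsilon_0$, both $\lambda_j$ and $\lambda_k$ exist and $|\log(\lambda_j/\lambda_k)|\ge c_0/\sqrt n$.
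\end{lemma}

Let $j_1<\dots<j_r$ be the resolved positive indices and put $g=c_0/\sqrt n$. Let $T$ count the consecutive pairs in this list for which the event of Lemma~\ref{lem:gap} occurs. Then $\Ex T\ge\epsilon_0(r-1)$.

All eigenvalues of $A$ have modulus at most $n$, so the smaller eigenvalue of the $t$th counted pair is at most $ne^{-tg}$. The product of the nonzero eigenvalues of $A$ is, up to sign, a nonzero coefficient of its characteristic polynomial, and hence a nonzero integer. In every sample we therefore have
\[
1\le n^n\exp(-gT^2/2).
\]
It follows that $\epsilon_0(r-1)\le\sqrt{2n\log n/g}$. Negative indices are treated in the same way.
\end{proof}

The proof also shows where an extremal example must be sought. At most $(D+1)g^{-1}\log n$ of the counted pairs can lie above $n^{-D}$. To exceed order $\sqrt n\log n$, one needs eigenvalues smaller than every power of $n$.

\section{The limit is attained}

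\begin{theorem}[Extremal graphons]\label{thm:lower}
Let $\epsilon\in(0,1)$ and $\tau\in(0,1]$. There is $c>0$ such that, for every sufficiently large $n$, some $\{0,1\}$-valued step graphon $\W$ vanishing outside $[0,\tau]^2$ satisfies
\[
\mathcal N_\epsilon(\W,n)\ge c\,n^{3/4}\sqrt{\log n}.
\]
This holds even if only simple positive eigenvalues are counted.
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} give $\max_\W\mathcal N_\epsilon(\W,n)=\Theta(n^{3/4}\sqrt{\log n})$ for each fixed $\epsilon\in(0,\epsilon_0]$. The parameter $\tau$ lets us combine the examples into one graphon, as shown in Appendix~\ref{app:single}.

\begin{corollary}[A single graphon]\label{cor:single}
For every positive sequence $\omega_n\to\infty$ there is a $\{0,1\}$-valued graphon $\W$ such that, for every $\epsilon\in(0,1)$, we have $\mathcal N_\epsilon(\W,n)\ge n^{3/4}\sqrt{\log n}/\omega_n$ for infinitely many $n$.
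\end{corollary}

\subsection{Graphons from packets}

We will encode a finite graph with order $n$ nodes in a graphon. Giving each node its own interval would not work, because a sample of size $n$ would miss many intervals. Instead, a label will represent a random subset of a small group of nodes.

Let $L=\lceil\log n\rceil$ and let $B$ be the adjacency matrix of a simple graph. Suppose that its nodes are partitioned into \emph{packets} of size at most $L$, with no edge inside a packet and at most one edge between any two packets. Assign disjoint intervals of lengths $q_P$ to the packets $P$. On the interval of $P$, let $\psi(u)$ run through the indicator vectors of all subsets of $P$, each on a subinterval of equal length. Put $\psi=0$ elsewhere. Then
\begin{equation}\label{eq:packet}
\W(u,v)=\psi(u)^\Tr B\,\psi(v)
\end{equation}
is a $\{0,1\}$-valued step graphon with zero diagonal. The matrices
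\[
\Sigma=\int_0^1\psi\psi^\Tr,\qquad\Sigma_n=\frac1n\sum_{i=1}^n\psi(u_i)\psi(u_i)^\Tr
\]
are block diagonal over the packets, and $\Sigma_P=q_P(I+\mathbf 1\mathbf 1^\Tr)/4$.

Suppose that $B$ and $\Sigma_n$ are invertible, and let $\Theta$ be $\Sigma$ or $\Sigma_n$. By substitution, the nonzero eigenvalues of $T_\W$, respectively $A/n$, are the eigenvalues of $\Theta^{1/2}B\Theta^{1/2}$. A unit eigenvector $\omega$ of this matrix gives the coefficient vector $b_\Theta=\Theta^{-1/2}\omega$, with
\[
\varphi(u)=\psi(u)^\Tr b_\Sigma,\qquad\hat\varphi(i)=\psi(u_i)^\Tr b_{\Sigma_n}\quad(i=0,\dots,n).
\]
Hence the two errors in \eqref{eq:res} are
\begin{equation}\label{eq:errors}
\|\Sigma_n^{1/2}(b_{\Sigma_n}-b_\Sigma)\|^2\qquad\text{and}\qquad\|\Sigma^{1/2}(b_{\Sigma_n}-b_\Sigma)\|^2 .
\end{equation}

\begin{lemma}\label{lem:cov}
There is an absolute constant $C_1\ge4$ such that, if $n$ is large and all $q_P\ge C_1L/n$, then with probability at least $1-1/n$ every packet satisfies
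\[
\|\Sigma_P^{-1/2}\Sigma_{n,P}\Sigma_P^{-1/2}-I\|\le C\sqrt{L/(nq_P)}\le1/2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:cov}. Note that these lengths also give $\|\Sigma^{-1}\|\le n$.

\subsection{Prescribing and preserving the smallest eigenvalues}

We will choose a large constant $\Delta_0$ and then a small constant $c_1$. Put $\Delta=\Delta_0/\sqrt n$, and let $K$ be a power of two with
\[
c_1n^{3/4}\sqrt{\log n}\le K\le2c_1n^{3/4}\sqrt{\log n}.
\]
Fix $K$ \emph{input} nodes, grouped into $\lceil K/L\rceil$ packets with fixed intervals of length $\tau L/(4K)$ each. The subscripts ``in'' and ``rest'' denote the blocks belonging to the inputs and to all other nodes.

\begin{lemma}\label{lem:circuit}
Let $c_1$ be small enough in terms of $\Delta_0$ and $\tau$, and let $n$ be large. For every $Q\in SO(K)$, the input packets can be completed to a system of packets for a graph $B$, with all intervals in $[0,\tau]$ and all $q_P\ge C_1L/n$, such that $B$ is invertible and
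\[
B^{-1}=U\Gamma U^\Tr+R,\qquad\Gamma=\gamma\diag(e^{\Delta},e^{2\Delta},\dots,e^{K\Delta}),\qquad\gamma\ge n^4(1+\|R\|).
\]
Here $U$ has $K$ columns and satisfies
\begin{equation}\label{eq:U}
\|\Sigma_\inp^{-1/2}U_\inp-Q\|\le n^{-1},\qquad\|\Sigma_\rest^{-1/2}U_\rest\|^2\le n^{-0.6}.
\end{equation}
\end{lemma}

Sampling perturbs the input block by a relative error of order $\sqrt{K/n}$, which is far larger than the spacing $\Delta$. The next lemma shows that a random choice of $Q$ gains a factor $\sqrt K$, with no logarithmic loss.

For a positive definite $K\times K$ matrix $G$, let $e^{\ell_1}\le\dots\le e^{\ell_K}$ be the eigenvalues of $\Gamma^{1/2}G\Gamma^{1/2}$, with orthonormal eigenvectors $w_k$. Put $a_k=e^{-\ell_k/2}\Gamma^{1/2}w_k$. Then
\begin{equation}\label{eq:a}
a_k^\Tr Ga_k=1,\qquad\sum_ka_ka_k^\Tr=G^{-1},\qquad\Gamma Ga_k=e^{\ell_k}a_k .
\end{equation}

\begin{lemma}\label{lem:stable}
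Let $K\ge3$, let $M$ be symmetric with $\|M-I\|\le\delta\le1/2$, and put $\eta=\delta/(\Delta\sqrt K)$. Let $G=Q^\Tr MQ$, where $Q$ is Haar distributed on $SO(K)$. For each $j$, with probability at least $1-C\sqrt\eta$,
\begin{equation}\label{eq:stable}
\min_{k\ne j}|\ell_k-\ell_j|\ge\Delta/2\qquad\text{and}\qquad[w_j]_j^2\ge1-\sqrt\eta .
\end{equation}
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:circuit} and \ref{app:stable}. We will also use the elementary inequality
\begin{equation}\label{eq:sinh}
e^{(s+t)/2}\,|s-t|\le|e^s-e^t| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Choice of $Q$.} The law of $S=\Sigma_\inp^{-1/2}\Sigma_{n,\inp}\Sigma_\inp^{-1/2}$ does not depend on $Q$. By Lemma~\ref{lem:cov}, with probability at least $1-1/n$ we have $\|S^{-1}-I\|\le\delta$, where $\delta=C\sqrt{K/(\tau n)}=o(1)$. This gives $\eta=C/(\sqrt\tau\Delta_0)$, which does not depend on $c_1$.

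Call $j$ \emph{stable} if $\|S^{-1}-I\|\le\delta$ and \eqref{eq:stable} holds for $G=Q^\Tr S^{-1}Q$. Apply Lemma~\ref{lem:stable} conditionally on $S$ and average over $j$. By Fubini's theorem and Markov's inequality, there is a fixed $Q$ for which at least $K/2$ indices are each stable with probability at least $1-C\sqrt\eta-2/n$. Let $\W$ be the graphon \eqref{eq:packet} given by Lemma~\ref{lem:circuit} for this $Q$.

Fix one of these indices $j$, and a sample in which $j$ is stable and $\Sigma/2\preceq\Sigma_n\preceq2\Sigma$. We treat two cases together: $\Theta=\Sigma$ with $G=I$, and $\Theta=\Sigma_n$ with $G=Q^\Tr S^{-1}Q$. In both, \eqref{eq:stable} holds and $\|G-I\|=o(1)$.

\emph{The other nodes have little effect.} Put $Y=\Theta^{-1/2}U$ and $G'=Y^\Tr Y$, and use primes for the quantities attached to $G'$. By \eqref{eq:U}, $\|G'-G\|=O(n^{-0.6})=o(\Delta)$. The min--max principle gives $\max_k|\ell_k'-\ell_k|=o(\Delta)$. Moreover,
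\[
(e^{\ell'_j}-e^{\ell_k})\,w_k^\Tr w_j'=e^{(\ell_k+\ell_j')/2}\,a_k^\Tr(G'-G)a_j' .
\]
Using \eqref{eq:a}, \eqref{eq:stable} and \eqref{eq:sinh}, we obtain
\[
\sum_{k\ne j}(w_k^\Tr w_j')^2\le C\|G'-G\|^2/\Delta^2=o(1).
\]
Since $\|G'-I\|=o(1)$, we have $e^{\ell_j'}=(1+o(1))\Gamma_{jj}$ and $\|a_j'\|=1+o(1)$. Thus $[a_j']_j^2\ge1-\sqrt\eta-o(1)$ and, after a choice of sign,
\begin{equation}\label{eq:aj}
\|a_j'-e_j\|^2\le2\sqrt\eta+o(1).
\end{equation}

\emph{The indices agree.} We have
\[
(\Theta^{1/2}B\Theta^{1/2})^{-1}=Y\Gamma Y^\Tr+\Theta^{-1/2}R\,\Theta^{-1/2},
\]
and the last term has norm at most $2\gamma n^{-3}$. By \eqref{eq:a}, the nonzero eigenvalues of $Y\Gamma Y^\Tr$ are $e^{\ell_k'}\ge\gamma/2$, with unit eigenvectors $Ya_k'$. The $j$th of them is at distance at least $\gamma/n$ from the rest of the spectrum. The Weyl and Davis--Kahan inequalities therefore show that the $(K-j+1)$th largest eigenvalue of the inverse is simple, is at least $\gamma/3$, and has a unit eigenvector $\omega=Ya_j'+o(1)$.

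Let $r$ be the number of positive eigenvalues of $B$. By Sylvester's law of inertia, $\Theta^{1/2}B\Theta^{1/2}$ also has $r$ of them. Hence $\omega$ belongs to its eigenvalue of index $r-K+j$, for both choices of $\Theta$. This eigenvalue is simple, positive and at most $3/\gamma\le1/n$.

\emph{The errors are small.} By \eqref{eq:aj},
\[
\|\Theta^{1/2}(b_\Theta-\Theta^{-1}Ue_j)\|^2=\|\omega-Ye_j\|^2\le2\sqrt\eta+o(1).
\]
Treating the input block and the rest separately, \eqref{eq:U} also gives
\[
\|\Sigma^{1/2}(\Sigma_n^{-1}-\Sigma^{-1})Ue_j\|\le2\delta+n^{-0.3}=o(1).
\]
Both errors in \eqref{eq:errors} are therefore at most $C\sqrt\eta+o(1)$, with probability at least $1-C\sqrt\eta-3/n$. Choose $\Delta_0$ so that $C\sqrt\eta\le\epsilon/2$, and then choose $c_1$ as in Lemma~\ref{lem:circuit}. For large $n$, at least $K/2$ indices are $\epsilon$-resolved.
\end{proof}

\section{Conclusions}

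At a small fixed error level, an unweighted $n$-node sample can resolve order $n^{3/4}\sqrt{\log n}$ graphon frequencies, and no more. The extremal frequencies lie at the bottom of the positive spectrum. They do not form a leading band, and the examples mark the limit of what a convergence theorem can assert rather than typical behavior. The construction remains valid if accuracy is required only on the sampled nodes. We have not proved the upper bound under that weaker requirement.

\appendix

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Write $\epsilon=\epsilon_0$ and $g=c_0/\sqrt n$. All implied constants in this proof are absolute and independent of the small numbers $\epsilon_0$ and $c_0$. Suppose that the conclusion fails. Let $\mathcal G$ be the event that \eqref{eq:res} holds for both $j$ and $k$ and that $|\log(\lambda_j/\lambda_k)|<g$. It has probability at least $1-3\epsilon$.

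Put $z=(\varphi_j,\varphi_k)^\Tr$ and $\hat z=(\hat\varphi_j,\hat\varphi_k)^\Tr$, with the signs from \eqref{eq:res}. Since $v_j$ and $v_k$ are orthonormal, on $\mathcal G$ we have
\begin{equation}\label{eq:gram}
\frac1n\sum_{i=1}^nz(u_i)z(u_i)^\Tr=I+O(\sqrt\epsilon).
\end{equation}
Define
\[
d_i(u)=\Ex\big[\mathbf 1_{\mathcal G}\|\hat z(i)-z(u_i)\|^2\,\big|\,u_i=u\big],\qquad d=d_0+\frac1n\sum_{i=1}^nd_i .
\]
Then $\int d\le4\epsilon$.

\medskip\noindent\textbf{Step 1: two sets of labels.}
Let $D=\{u:\|z(u)\|^2\le3n\}$. By \eqref{eq:gram}, all labels lie in $D$ on $\mathcal G$. Taking expectations of traces gives $\int_D\|z\|^2\ge2-O(\sqrt\epsilon)$, and so $\int_{D^c}\|z\|^2=O(\sqrt\epsilon)$.

Since $|z_1^2-z_2^2|+|2z_1z_2|\ge\|z\|^2$, one of the functions $z_1^2-z_2^2$ and $2z_1z_2$ has $L^1$ norm at least one. Call it $f=z^\Tr Jz$, where $J$ is symmetric, $\|J\|=1$ and $\tr J=0$. As $\int f=0$, its positive and negative parts each have integral at least $1/2$.

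For either sign, consider the cells $S=\{u\in D:\theta\le\pm f(u)<2\theta\}$, where $\theta$ is a power of two in $[1/16,3n]$. Together they carry at least $1/2-1/16-O(\sqrt\epsilon)\ge3/8$ of the mass $\int|f|$. Put $b=1/20$ and discard three kinds of cells:
\begin{itemize}
\item those with $\theta^2|S|<b^2$, of total mass at most $\sum_\theta2b^2/\theta\le64b^2$;
\item those with $n|S|<b^2$, of total mass at most $\sum_\theta2\theta b^2/n\le12b^2$;
\item those with $\int_S(\|z\|^2+d/\epsilon)>48\int_S|f|$, of total mass at most $6/48$.
\end{itemize}
The discarded mass is less than $3/8$. For each sign there is thus a cell $S_\pm$, of level $\theta_\pm$, with
\begin{equation}\label{eq:cells}
\theta_\pm^2|S_\pm|\ge b^2,\qquad n|S_\pm|\ge b^2,\qquad\frac1{|S_\pm|}\int_{S_\pm}\big(\|z\|^2+d/\epsilon\big)\le96\,\theta_\pm .
\end{equation}
Put $p=\sqrt{\min(|S_+|,|S_-|)/n}$ and $\alpha=p(\theta_++\theta_-)$. Then $p\le1/2$, $np\ge b$ and $\alpha\ge b/\sqrt n$.

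\medskip\noindent\textbf{Step 2: two coupled samples.}
Mark each $i\in\{1,\dots,n\}$ independently with probability $p$, and let $\mathcal R$ be the marked set. An unmarked $i$ gives one node with a uniform label. A marked $i$ gives two \emph{special} nodes $i^+$ and $i^-$, with independent labels uniform on $S_+$ and $S_-$. Join all pairs of nodes independently according to $\W$. Let $G^\pm$ be the sample formed by the unmarked nodes and the nodes $i^\pm$.

The labels of $G^\pm$ are independent with density $1-p+p\mathbf 1_{S_\pm}/|S_\pm|$. Its likelihood ratio $\rho_\pm$ with respect to an ordinary sample has second moment at most $(1+p^2/|S_\pm|)^n\le e$ under the ordinary law. Put $\kappa=10^4$. Then $G^\pm$ fails $\mathcal G$ with probability at most $\sqrt{3e\epsilon}$, and has $\rho_\pm>\kappa$ with probability at most $e/\kappa$. The Paley--Zygmund inequality gives $|\mathcal R|\ge np/2$ with probability at least $np/(4np+4)\ge1/84$. For small $\epsilon$, the event
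\[
\mathcal H=\big\{\text{both samples satisfy }\mathcal G,\quad\rho_\pm\le\kappa,\quad np/2\le|\mathcal R|\le\kappa np\big\}
\]
thus has probability at least $1/100$.

On $\mathcal H$, formula \eqref{eq:ext} for $G^\pm$ defines $\hat z^\pm(y)$ at every node $y$, whether or not $y$ belongs to $G^\pm$. Set
\[
V=\frac1n\sum_{y\text{ special}}\|z(u_y)\|^2,\qquad
\mathcal E=\frac1n\sum_{y\text{ special}}\ \sum_\pm\|\hat z^\pm(y)-z(u_y)\|^2 .
\]
By \eqref{eq:cells}, $\Ex V\le96\alpha$.

Given $G^+$, a node with label in $S_+$ is marked with probability at most $2p/|S_+|$. The errors of $\hat z^+$ at the nodes $i^+$ therefore contribute at most $2\kappa p|S_+|^{-1}\int_{S_+}d$ to $\Ex[\mathbf 1_{\mathcal H}\mathcal E]$. Given $G^+$ and $\mathcal R$, each $i^-$ is a newcomer with label uniform on $S_-$. The errors of $\hat z^+$ at these nodes contribute at most $\kappa^2p|S_-|^{-1}\int_{S_-}d$. The same bounds hold with the signs exchanged, so $\Ex[\mathbf 1_{\mathcal H}\mathcal E]=O(\epsilon\alpha)$. By Markov's inequality, some outcome in $\mathcal H$ has
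\begin{equation}\label{eq:outcome}
V=O(\alpha),\qquad\mathcal E=O(\epsilon\alpha).
\end{equation}
Fix this outcome.

\medskip\noindent\textbf{Step 3: comparing the eigenvalue equations.}
Let $\Lambda_\pm=\diag(\lambda_j^\pm,\lambda_k^\pm)$ contain the two eigenvalues of $G^\pm$, and put
\[
P_\pm=\frac1n\sum_{y\in G^\pm}\hat z^-(y)\hat z^+(y)^\Tr .
\]
Summing $n^{-1}\sum_{x\in G^-,\,y\in G^+}A_{xy}\hat z^-(x)\hat z^+(y)^\Tr$ in the two possible orders gives
\begin{equation}\label{eq:green}
\Lambda_-P_+=P_-\Lambda_+ .
\end{equation}
We have $\alpha/2\le V$ because $|\mathcal R|\ge np/2$, and $V\le5$ by \eqref{eq:gram}. Thus $\mathcal E=O(\epsilon)$, and \eqref{eq:res} and \eqref{eq:gram} give $P_\pm=I+O(\sqrt\epsilon)$.

The unmarked nodes cancel in $P_+-P_-$. By \eqref{eq:outcome} and the Cauchy--Schwarz inequality,
\[
P_+-P_-=\frac1n\sum_{i\in\mathcal R}\Big(z(u_{i^+})z(u_{i^+})^\Tr-z(u_{i^-})z(u_{i^-})^\Tr\Big)+O(\sqrt\epsilon\,\alpha).
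\]
Consequently,
\begin{equation}\label{eq:signal}
\|P_+-P_-\|=O(\alpha),\qquad\tr J(P_+-P_-)\ge\alpha/2-O(\sqrt\epsilon\,\alpha).
\end{equation}

On the other hand, $\Lambda_\pm=\lambda_j^\pm(I+O(g))$. With $\mu=\lambda_j^+/\lambda_j^-$, equation \eqref{eq:green} first gives $\mu=O(1)$ and then $P_+-P_-=(\mu-1)P_-+O(g)$. Hence $\mu-1=O(\alpha+g)$. Since $\tr J=0$,
\[
\tr J(P_+-P_-)=(\mu-1)\tr J(P_--I)+O(g)=O(\sqrt\epsilon\,\alpha+g).
\]
As $g\le c_0\alpha/b$, this contradicts \eqref{eq:signal} when $\epsilon_0$ and $c_0$ are small enough. \qed

\section{Proof of Lemma \ref{lem:cov}}\label{app:cov}

Let $\nu$ be the number of labels in the interval of $P$. Chernoff's inequality gives $|\nu/(nq_P)-1|\le C\sqrt{L/(nq_P)}$ with probability at least $1-n^{-3}$.

Given $\nu$, the corresponding vectors $\psi$ are independent copies of $(\mathbf 1+s)/2$, where $s$ is a uniform sign vector. For any $w$, the variable $w^\Tr(\mathbf 1+s)$ has second moment $(w^\Tr\mathbf 1)^2+\|w\|^2$ and sub-Gaussian norm at most $C(|w^\Tr\mathbf 1|+\|w\|)$. Multiply the vectors by $(\Sigma_P/q_P)^{-1/2}$ and by independent random signs, which do not affect outer products. They become centered and isotropic, with sub-Gaussian norm at most $C$.

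For $\nu$ such vectors in dimension at most $L$, the empirical second moment matrix is within $C\max(\beta,\beta^2)$ of $I$, where $\beta=(\sqrt L+t)/\sqrt\nu$, with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{vershynin}. Take $t=\sqrt{3L}$, choose $C_1$ large, and take a union bound over the at most $n$ packets. \qed

\section{Proof of Lemma \ref{lem:circuit}}\label{app:circuit}

Let $h$ be a power of two in $[n^{1/10},2n^{1/10}]$. For $m\in\{h,K\}$, let $H_m$ be the Sylvester--Hadamard matrix. It is symmetric, has entries $\pm1$ and satisfies $H_m^2=mI$. For large $n$ we have $K\ge n^{3/4}$, and $h$ divides $K$.

Split $\{1,\dots,K\}$ into blocks of $h$ consecutive indices. If $k'$ is the first index of the block containing $k$, put
\[
g_k=\lfloor\Delta k'/\log h\rfloor,\qquad d_k=(e^{-\Delta k}h^{g_k})^{1/2},\qquad D=\diag(d_k).
\]
Since $\Delta h\to0$, we have $1/(2h)\le d_k^2\le1$. Let $Z$ be obtained by rounding the entries of $n^5DQ^\Tr\Sigma_\inp^{-1/2}$ to the nearest integers. These entries have modulus at most $n^6$. The matrix $\tilde Z=n^{-5}D^{-1}Z$ is within $n^{-4}$ of $Q^\Tr\Sigma_\inp^{-1/2}$. As $\|\Sigma_\inp\|\le1$, it is invertible and
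\begin{equation}\label{eq:round}
\|\Sigma_\inp^{-1/2}\tilde Z^{-1}-Q\|\le2n^{-4}.
\end{equation}

\medskip\noindent\textbf{Step 1: a linear system.}
Starting from an input vector $x_0\in\mathbb R^K$, introduce new unknowns and as many equations, in three stages.
\begin{enumerate}
\item Impose $H_Kx_i=x_{i-1}$ for $i=1,\dots,24$. Then $\|x_i\|=K^{-i/2}\|x_0\|$ and $x_{24}=K^{-12}x_0$.
\item Write $Z=\sum_{i=0}^\beta2^iZ_i$, where $2^\beta\le n^6$ and each $Z_i$ has entries in $\{0,\pm1\}$. Impose $y_\beta=Z_\beta x_{24}$ and, for $0\le i<\beta$,
\[
y_{i+1}'=y_{i+1},\qquad y_i=y_{i+1}+y_{i+1}'+Z_ix_{24}.
\]
Then $y_0=Zx_{24}$, and each $\|y_i\|\le2n^6K\|x_{24}\|\le n^{-2}\|x_0\|$.
\item For each block, let $s_0\in\mathbb R^h$ be the corresponding part of $y_0$. Impose $H_hs_i=s_{i-1}$ for $i=1,\dots,300+g_k$, where $k$ is any index in the block. Collect the last vectors of these chains in $t\in\mathbb R^K$, and add a copy $t'=t$.
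\end{enumerate}
Each step of a chain divides the squared norm by $h$. Hence
\begin{equation}\label{eq:form}
2\|t\|^2=2\sum_kh^{-300-g_k}[y_0]_k^2=(\tilde Zx_0)^\Tr\Gamma^{-1}(\tilde Zx_0),\qquad\gamma=\frac{K^{24}h^{300}}{2n^{10}}\ge n^{30}.
\end{equation}

To remove negative coefficients, give each non-input scalar unknown $\zeta$ a twin $\bar\zeta$ and an equation $\zeta+\bar\zeta=0$. In each original equation, move all terms to one side so that any input has coefficient $+1$, and replace each $-\zeta$ by $\bar\zeta$. The system becomes $Nx=0$, where $N=[N_\inp\ \ N_0]$ has entries in $\{0,1\}$ and $N_0$ is square.

Stages 1 and 2 have $O(K\log n)$ unknowns and equations. Stage 3 has
\begin{equation}\label{eq:count}
O(K+\Delta K^2/\log h)\le C\Delta_0c_1^2n+o(n).
\end{equation}
For small $c_1$, the total is at most $n$.

Solving the stages in order shows that $N_0$ is invertible. To bound its inverse, take zero inputs and a right-hand side of norm at most one. Eliminating the twins leaves the original vector equations, each with an added term of norm at most $n^2$. The vectors of Stage 1 then have norm at most $n^2$, and those of Stage 2 have norm at most $n^{10}$. The recursions of Stage 3 are contractions, so every scalar unknown is $O(n^{10})$. Thus $\|N_0^{-1}\|\le n^{11}$.

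\medskip\noindent\textbf{Step 2: the graph and its inverse.}
The graph has one node for each unknown, including the inputs, and one for each equation. Join each equation to its unknowns, and join $[t]_k$ to $[t']_k$ for every $k$. If $E$ is the adjacency matrix of this matching, then
\[
B=\begin{pmatrix}E&N^\Tr\\N&0\end{pmatrix}.
\qquad\text{Put}\quad
F=\begin{pmatrix}I\\-N_0^{-1}N_\inp\end{pmatrix},\quad
J=\begin{pmatrix}0\\N_0^{-1}\end{pmatrix}.
\]
We have $NF=0$ and $NJ=I$. By \eqref{eq:form}, $F^\Tr EF=\tilde Z^\Tr\Gamma^{-1}\tilde Z$. The invertible substitution
\[
x=Fx_0+J\xi,\qquad w=w'-J^\Tr EFx_0-\tfrac12J^\Tr EJ\xi
\]
turns the quadratic form $x^\Tr Ex+2w^\Tr Nx$ of $B$ into $x_0^\Tr F^\Tr EFx_0+2\xi^\Tr w'$. Therefore $B$ is invertible and $B^{-1}=U\Gamma U^\Tr+R$, where
\[
U=\begin{pmatrix}F\\-J^\Tr EF\end{pmatrix}\tilde Z^{-1},\qquad
R=\begin{pmatrix}0&J\\J^\Tr&-J^\Tr EJ\end{pmatrix}.
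\]
Since $\|R\|\le3n^{22}$, we have $\gamma\ge n^4(1+\|R\|)$.

\medskip\noindent\textbf{Step 3: the packets.}
Make each non-input node of Stages 1 and 2 a singleton packet of length $n^{-0.8}$. Their total length is $o(1)$. The inputs are adjacent only to such singletons, and each singleton is adjacent to at most one input.

The edges that meet Stage 3 form a graph of maximum degree at most $2h$, whose number of nodes $m$ obeys the bound \eqref{eq:count}. Color its nodes one at a time. When coloring a node, avoid
\begin{itemize}
\item the colors already used $L$ times;
\item the colors of nodes within distance two;
\item the colors already joined by an edge to the color class of one of its neighbors.
\end{itemize}
This excludes at most $m/L+O(Lh^2)$ colors, so $m/L+O(Lh^2)$ colors suffice. The colored neighbors of a node have distinct colors by the second rule. By induction, no edge lies inside a class and at most one edge joins any two classes.

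Remove the Stage 2 nodes from the classes, and make each remaining nonempty class a packet of length $C_1L/n$. All packet conditions now hold. These last packets have total length at most $CC_1\Delta_0c_1^2+o(1)$, which is at most $\tau/3$ for small $c_1$. The input packets also have total length at most $\tau/3$, so all intervals fit consecutively in $[0,\tau]$.

\medskip\noindent\textbf{Step 4: the bounds on $U$.}
Since $U_\inp=\tilde Z^{-1}$, the first bound in \eqref{eq:U} follows from \eqref{eq:round}. For the second, let $a$ be a unit vector and put $x_0=\tilde Z^{-1}a$. Then $\|x_0\|^2\le2\|\Sigma_\inp\|\le L^2/K$. The non-input coordinates of $Ua$ contribute to $\|\Sigma_\rest^{-1/2}U_\rest a\|^2$ as follows.
\begin{itemize}
\item The vector $x_1$ and its twin have total squared norm at most $2L^2/K^2$ and lie in singleton packets. They contribute at most $4n^{0.8}L^2/K^2\le4L^2n^{-0.7}$.
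\item The other unknowns have total squared norm $O(K^{-2}\|x_0\|^2)$. Since $\|\Sigma^{-1}\|\le n$, they contribute $O(L^2n^{-1.25})$.
\item The equation coordinates have squared norm at most $2\|J\|^2\|t\|^2\le n^{22}/\gamma$. They contribute at most $n^{-7}$.
\end{itemize}
For large $n$ the sum is at most $n^{-0.6}$. \qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

We may assume that $\eta$ is smaller than any given absolute constant. Put $H=\Gamma^{1/2}G\Gamma^{1/2}$, $m_k=\Ex\ell_k$ and $\xi_k=\ell_k-m_k$. Some reflection commutes with $M$, so the law of $G$ is invariant under conjugation by every orthogonal matrix. We use the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\operatorname{Var}f\le\frac4{K-2}\,\Ex\|\nabla f\|^2
\end{equation}
for Lipschitz functions on $SO(K)$ with the Frobenius metric. It follows from the logarithmic Sobolev inequality in \cite[Theorem 5.16]{meckes}.

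\medskip\noindent\textbf{Step 1: the means are separated.}
Let $H_+$ and $H_-$ be the principal submatrices of $H$ on $\{2,\dots,K\}$ and $\{1,\dots,K-1\}$. By permutation invariance, $H_+$ has the same law as $e^\Delta H_-$. Cauchy interlacing gives $\ell_{k+1}(H)\ge\ell_k(H_+)$ and $\ell_k(H_-)\ge\ell_k(H)$. Taking expectations,
\begin{equation}\label{eq:means}
m_{k+1}-m_k\ge\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2: the eigenvalues concentrate.}
Along $Qe^{t\Omega}$, with $\Omega$ antisymmetric, the derivative of $G$ is $\dot G=(G-I)\Omega-\Omega(G-I)$. By \eqref{eq:a}, $\|a_k\|^2\le2$. Thus
\begin{equation}\label{eq:deriv}
w_k^\Tr\dot Hw_l=e^{(\ell_k+\ell_l)/2}\,a_k^\Tr\dot Ga_l,\qquad|a_k^\Tr\dot Ga_l|\le4\delta\|\Omega\|_F .
\end{equation}
This holds for every choice of eigenbasis, so it also bounds one-sided derivatives at multiple eigenvalues. Each $\ell_k$ is therefore $4\delta$-Lipschitz. Applying \eqref{eq:poincare} to $\xi_k$ and then to $\xi_k^2$ gives
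\begin{equation}\label{eq:moments}
\Ex\xi_k^2\le C\eta^2\Delta^2,\qquad\Ex\xi_k^4\le C\eta^4\Delta^4 .
\end{equation}
By \eqref{eq:means} and Chebyshev's inequality for $\xi_j$ and its neighbors, the first condition in \eqref{eq:stable} fails with probability at most $C\eta^2$.

\medskip\noindent\textbf{Step 3: the eigenprojection concentrates.}
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Put $f(s)=\chi((s-m_j)/\Delta)$ and $\Pi=f(\log H)$. If $k\ne j$ and $f(\ell_k)\ne0$, then $|\xi_k|\ge|k-j|\Delta/2$. Hence Chebyshev's inequality gives
\begin{equation}\label{eq:proj}
\Ex\|\Pi-w_jw_j^\Tr\|_F^2=\Ex(1-f(\ell_j))^2+\sum_{k\ne j}\Ex f(\ell_k)^2\le C\eta^2 .
\end{equation}

Let $f[s,t]$ denote the divided difference of $f$, equal to $f'(s)$ when $s=t$. Put $\pi_k=(1+|\ell_k-m_j|/\Delta)^{-2}$. The divided difference vanishes unless one of its arguments is within $\Delta/2$ of $m_j$. If $s$ is such an argument, then $|f[s,t]|\le C/(\Delta+|t-m_j|)$. Therefore $f[\ell_k,\ell_l]^2\le C\Delta^{-2}\pi_k\pi_l$.

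The Daleckii--Krein formula \cite[Section V.3]{bhatia} states that
\[
w_k^\Tr\dot\Pi w_l=\frac{f(\ell_k)-f(\ell_l)}{e^{\ell_k}-e^{\ell_l}}\;w_k^\Tr\dot Hw_l,
\]
with the limiting value of the quotient when $\ell_k=\ell_l$. Combine this with \eqref{eq:sinh} and \eqref{eq:deriv}, and sum over an orthonormal basis of directions $\Omega$. Since each linear functional $\Omega\mapsto a_k^\Tr\dot Ga_l$ has norm at most $4\delta$,
\[
\sum_\Omega\|\dot\Pi\|_F^2\le16\delta^2\sum_{k,l}f[\ell_k,\ell_l]^2\le\frac{C\delta^2}{\Delta^2}\Big(\sum_k\pi_k\Big)^2 .
\]
By \eqref{eq:means}, $\pi_k\le(1+|\xi_k|/\Delta)^2(1+|k-j|)^{-2}$. Minkowski's inequality and \eqref{eq:moments} then give $\Ex(\sum_k\pi_k)^2\le C$. Applying \eqref{eq:poincare} to every entry of $\Pi$ yields $\Ex\|\Pi-\Ex\Pi\|_F^2\le C\eta^2$. Together with \eqref{eq:proj}, this gives
\begin{equation}\label{eq:near}
\Ex\|w_jw_j^\Tr-\Ex\Pi\|_F\le C\eta .
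\end{equation}

\medskip\noindent\textbf{Step 4: it concentrates on coordinate $j$.}
Diagonal sign matrices commute with $\Gamma$, and conjugating by them preserves the law of $G$. Hence $\Ex\Pi$ is diagonal, with entries in $[0,1]$. By \eqref{eq:near} it is within $C\eta$ of some orthogonal projection, so $\|\Ex\Pi-(\Ex\Pi)^2\|_F\le C\eta$. In particular, $q=[\Ex\Pi]_{jj}$ satisfies $q(1-q)\le C\eta$.

Now replace $M$ by $I+t(M-I)$ for $t\in[0,1]$. All the estimates hold with the same $\eta$, and both $m_j$ and $q$ are continuous in $t$. At $t=0$ we have $H=\Gamma$ and $q=1$. For small $\eta$ the value $q=1/2$ is excluded for every $t$, so $q\ge1-C\eta$ at $t=1$. By \eqref{eq:near}, $\Ex(1-[w_j]_j^2)\le C\eta$. Markov's inequality gives the second condition in \eqref{eq:stable}. \qed

\section{Proof of Corollary \ref{cor:single}}\label{app:single}

We place graphons $\W_1,\W_2,\dots$ from the proof of Theorem~\ref{thm:lower} on consecutive disjoint intervals of lengths $\tau_1,\tau_2,\dots$, and let $\W$ be their sum. The graphon $\W_i$ is built for error $1/(2i)$, length $\tau_i$ and a size $n_i$.

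Take $\tau_1=1/2$. For $i>1$, choose $\tau_i>0$ smaller than $\tau_{i-1}/2$, than $n_{i-1}^{-2}$, and than the modulus of every nonzero eigenvalue of the earlier graphons. The eigenvalues of $\W_i$ have modulus at most $\tau_i$, so in the spectrum of $\W$ they come after those of the earlier graphons.

Each earlier graphon has the form \eqref{eq:packet}, with fixed invertible $B$ and $\Sigma$. By the law of large numbers, with probability tending to one as $n\to\infty$, its part of $A/n$ has exactly as many positive eigenvalues as the graphon itself, and all of them exceed $1/n$. Choose $n_i>\max(n_{i-1},8i)$, with $n_0=0$, so large that this holds for all earlier graphons with probability at least $1-1/(4i)$. Also require that Theorem~\ref{thm:lower} applies at size $n_i$ and that its constant $c$ is at least $1/\omega_{n_i}$.

A sample of size $n_i$ meets the later intervals with probability at most $2/n_i\le1/(4i)$. The eigenvalues counted in the proof of Theorem~\ref{thm:lower} are simple and at most $1/n_i$, both for $T_{\W_i}$ and, on the event used there, for its part of $A/n_i$. Outside the exceptional events, their indices are therefore shifted by the same amount in $\W$ and in its sample. Their eigenfunctions, eigenvectors and extensions vanish outside the $i$th interval, so the errors in \eqref{eq:res} are unchanged. Hence $\mathcal N_{1/i}(\W,n_i)\ge n_i^{3/4}\sqrt{\log n_i}/\omega_{n_i}$ for every $i\ge2$, which proves the claim. \qed

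\begin{thebibliography}{99}

\bibitem{wft} L. Ruiz, L. F. O. Chamon and A. Ribeiro, ``The graphon Fourier transform,'' arXiv:1910.10195, 2019.

\bibitem{wsp} L. Ruiz, L. F. O. Chamon and A. Ribeiro, ``Graphon signal processing,'' arXiv:2003.05030, 2020.

\bibitem{gjk} M. Ghandehari, J. Janssen and N. Kalyaniwalla, ``A noncommutative approach to the graphon Fourier transform,'' arXiv:2109.08646, 2021.

\bibitem{jw} M. Jirak and M. Wahl, ``Relative perturbation bounds with applications to empirical covariance operators,'' arXiv:1802.02869, 2018.

\bibitem{wahl} M. Wahl, ``Lower bounds for invariant statistical models with applications to principal component analysis,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol. 58, 2022.

\bibitem{sw} B. Stankewitz and M. Wahl, ``Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning,'' arXiv:2606.16373, 2026.

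\bibitem{luck} W. L\"uck, ``Approximating $L^2$-invariants by their finite-dimensional analogues,'' \emph{Geom. Funct. Anal.}, vol. 4, 1994.

\bibitem{av} N. Alon and V. H. Vu, ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol. 79, 1997.

\bibitem{alps} A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, ``On eigenvalue gaps of integer matrices,'' arXiv:2212.07032, 2022.

\bibitem{ml} C. McDiarmid and X. Luo, ``Upper bounds for harmonious colorings,'' \emph{J. Graph Theory}, vol. 15, 1991.

\bibitem{lovasz} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.

\bibitem{tpp} M. Tang, Y. Park and C. E. Priebe, ``Out-of-sample extension for latent position graphs,'' arXiv:1305.4893, 2013.

\bibitem{levin} K. Levin, F. Roosta, M. Tang, M. W. Mahoney and C. E. Priebe, ``Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings,'' arXiv:1910.00423, 2019.

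\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\end{thebibliography}

\end{document}
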